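\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NN}{\mathrm{NN}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \textbf{#1}.}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Statistical Estimation Guarantees of Generative Adversarial Networks via Rejection Sampling}
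\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Adversarial Networks (GANs) estimate a distribution by training a network to sample from it. Chen, Liao, Zha and Zhao stated that ReLU GANs of explicit size learn an $\alpha$-H\"older density on a convex body at the rate $n^{-\beta/(2\beta+d)}\log^2 n$ in the $\beta$-H\"older metric. Their argument rests on the regularity theory of optimal transport. We give a short elementary proof, in which the generator is a rejection sampler with a bounded number of trials. The theorem is false as printed, and we give two counterexamples. We prove it, with the stated rate and network sizes, after two corrections: the discriminators are Lipschitz, and for $\alpha>2d/(d-1)$ the support has a piecewise $\alpha$-H\"older boundary. Neither correction can be omitted. With a larger generator, the rate holds without either.
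\end{abstract}

\section{Introduction}

In a Generative Adversarial Network (GAN, \cite{goodfellow}), a generator $g$ turns noise $z\sim\rho$ into synthetic data, and a discriminator $f$ tries to tell these from observed data. A symmetric class $\cF$ of discriminators defines the Integral Probability Metric (IPM)
\[
d_\cF(\nu,\mu)=\sup_{f\in\cF}\ \EE_{x\sim\nu}[f(x)]-\EE_{x\sim\mu}[f(x)].
\]
Let $\hat\mu_n$ be the empirical distribution of $n$ independent samples from $\mu$. Given a generator class $\cG$, the GAN estimator of $\mu$ is the law $g^*_\sharp\rho$ of $g^*(z)$, where
\begin{equation}\label{eq:gan}
g^*\in\argmin_{g\in\cG}\ d_\cF(g_\sharp\rho,\hat\mu_n).
\end{equation}

The main theorem of Chen, Liao, Zha and Zhao \cite[Section 3]{clzz} concerns an $\alpha$-H\"older density on a convex body in $\RR^d$. Fix $\beta\ge1$ and put $\epsilon=n^{-\beta/(2\beta+d)}$. Take sparse ReLU networks with bounded weights and depth $O(\log n)$, of width $O(\epsilon^{-d/(\alpha+1)})$ for the generator and $O(\epsilon^{-d/\beta})$ for the discriminator. The theorem asserts that
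\begin{equation}\label{eq:claim}
\EE\big[d_{\cH^\beta}(g^*_\sharp\rho,\mu)\big]=\tilde O\big(n^{-\frac{\beta}{2\beta+d}}\log^2n\big).
\end{equation}
The exponent $\alpha+1$ is the deep part of the statement. It is obtained in \cite{clzz} from Caffarelli's theorem that an optimal transport map has one more derivative than the densities. We consider two questions.
\begin{itemize}
\item {\it (Q1)}. Can a generator of this size be built by hand, without a smooth transport map?
\item {\it (Q2)}. Which hypotheses does \eqref{eq:claim} require?
\end{itemize}

\subsection{Main results}

\noindent\textbf{An elementary generator}. Our answer to {\it (Q1)} uses two observations. Cut the domain into cells of side $h$. First, if two densities are within $h^\alpha$ in $L^1$ and give the same mass to every cell, then their Wasserstein distance is $O(h^{\alpha+1})$. This supplies the extra order. Second, a H\"older density almost fills the histogram lying above it. Rejection sampling from that histogram therefore needs only a bounded number of trials to fail with probability $O(h^{\alpha+1})$. So a network that \emph{samples} from the density is larger only by a constant factor than one that \emph{evaluates} it (Theorem \ref{thm:generator}).

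\lead{Statistical guarantee}. The triangle inequality and a union bound then give \eqref{eq:claim}, with $\log^{3/2}n$ in place of $\log^2n$ and with the network sizes of \cite{clzz} (Theorem \ref{thm:main}). No chaining and no entropy bound for H\"older classes is used. We make two corrections to the statement. The discriminators have a bounded Lipschitz constant, as they already do in \cite[Sections 4 and 5]{clzz}. If $\alpha>2d/(d-1)$, the boundary of the support is piecewise as smooth as the density. Under exactly the assumptions of \cite{clzz}, and with their discriminator class, we obtain the same rate from a larger generator (Corollary \ref{cor:original}).

\lead{Necessity of the corrections}. We do not prove the printed statement verbatim, because it is false. Without the Lipschitz constraint, the error can be of order $n^{-1/4}$ where $n^{-1/3}$ is claimed (Proposition \ref{prop:lip}). Without a condition on the boundary, it can happen that no generator of the stated size attains the rate (Proposition \ref{prop:boundary}). These examples address {\it (Q2)} and play no part in the proof of the upper bound.

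\lead{Roadmap}: Section \ref{sec:pre} fixes the function classes. Section \ref{sec:theory} states the guarantees and Section \ref{sec:necessity} the counterexamples. Section \ref{sec:related} reviews earlier work. Sections \ref{sec:proof} and \ref{sec:counterproof} contain the proofs, and Section \ref{sec:discuss} lists what is left open. Two standard network lemmas are proved in the appendices.

\lead{Notations}: We write $\nu(f)=\int f\,d\nu$, $\sigma(t)=\max\{t,0\}$ and $\clip(t)=\sigma(t)-\sigma(t-1)$. The triangle wave is $\Lambda(t)=2\,{\rm dist}(t,\ZZ)$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d,\alpha,\beta$, the bounds $B,C$ below, the support of $\mu$, and the supremum of the density of $\rho$. They do not depend on $n$, nor otherwise on $\mu$. Throughout, $n$ is sufficiently large.

\section{Preliminary}\label{sec:pre}

\subsection{H\"older density and IPM}
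All distributions live on $\Omega=[-B,B]^d$. For $s>0$, let $\lfloor s\rfloor$ be the largest integer strictly below $s$. On a convex body $D$, the norm of $\cH^s(D)$ adds up the suprema of the derivatives of order at most $\lfloor s\rfloor$ and the $(s-\lfloor s\rfloor)$-H\"older seminorms of those of order $\lfloor s\rfloor$. A function of norm $O(1)$ differs at $x$ from its Taylor polynomial of degree $\lfloor s\rfloor$ about $y$ by $O(\|x-y\|_2^s)$.

The metric $d_{\cH^\beta}$ is the IPM of the ball of radius $C$ in $\cH^\beta(\Omega)$. Test functions are defined on all of $\Omega$ because generated samples may leave the support of $\mu$. The Wasserstein distance $W_1$ is the IPM of the $1$-Lipschitz functions, and $W_1\asymp d_{\cH^1}$.

\subsection{Convex bodies}
The following classical fact is needed only for supports with a rough boundary.
\begin{lemma}[Dudley \cite{dudley}]\label{lem:dudley}
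Let $\cX\subset\RR^d$ be a convex body and $0<\delta<1$. There is a polytope $\Pi\supset\cX$ with $O(\delta^{-(d-1)/2})$ facets, every point of which lies within $\delta$ of $\cX$.
\end{lemma}

\subsection{Network architecture and universal approximation}
A ReLU network with $L$ layers is a map
\[
x\mapsto W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L .
\]
As in \cite{clzz}, $\NN(R,\kappa,L,p,J)$ consists of the networks with at most $L$ layers, width at most $p$, and at most $J$ nonzero parameters, whose parameters are bounded by $\kappa$ and whose output coordinates are bounded by $R$.

One notion handles all the bookkeeping. For $1\le S\le n^{O(1)}$, a map has \emph{cost $S$} if it is computed by a network with $O(\log n)$ layers, with $O(S)$ neurons and nonzero parameters in each layer, and with parameters of magnitude $n^{O(1)}$. The identities $t=\sigma(t)-\sigma(-t)$ and $\max\{a,b\}=a+\sigma(b-a)$ give the first rule below, and the other two are immediate.
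\begin{itemize}
\item Composing $O(1)$ maps of cost $S$ costs $S$. Running $k$ such maps in parallel, or adding them, costs $kS$. The maximum of $k$ numbers costs $k$.
\item A bounded continuous function on $[0,1]$ with $O(S)$ affine pieces and slopes $n^{O(1)}$ has cost $S$, and needs only two layers.
\item A map of cost $S$ is $\exp(O(\log^2n))$-Lipschitz.
\end{itemize}

\begin{lemma}[Bounded weights]\label{lem:weights}
Fix $\kappa>0$ and let $\log S\asymp\log n$. A map of cost $S$ with $O(1)$ outputs, each bounded by $R$, belongs to $\NN(R,\kappa,L,p,J)$ with $L=O(\log n)$, $p=O(S)$ and $J=O(S\log n)$.
\end{lemma}

\begin{lemma}[Universal approximation]\label{lem:approx}
Fix $s>0$. Let $D\subset\Omega$ be a convex body, $\|f\|_{\cH^s(D)}=O(1)$, and $N\le n^{O(1)}$ a positive integer. There is $\hat f$ of cost $N^d$ with $|\hat f-f|\lesssim N^{-s}$ on $D$. If $s\ge1$, then $\hat f$ is also $O(1)$-Lipschitz on $D$.
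\end{lemma}

The proofs are in Appendices \ref{app:weights} and \ref{app:approx}. Padding with identity layers before applying Lemma \ref{lem:weights} gives all our networks a common depth, so one may equally require exactly $L$ layers.

\section{Distribution estimation in Euclidean space}\label{sec:theory}

The first three assumptions are those of \cite{clzz}.
\begin{assumption}\label{a1}
The supports $\cX$ of $\mu$ and $\cZ$ of $\rho$ are compact subsets of $\Omega$, and $\cX$ is convex.
\end{assumption}
\begin{assumption}\label{a2}
For some $\alpha>0$, the density of $\mu$ satisfies $\|p_\mu\|_{\cH^\alpha(\cX)}\le C$, and $p_\mu\ge\tau>0$ on $\cX$.
\end{assumption}
\begin{assumption}\label{a3}
The distribution $\rho$ has a smooth density on $\cZ$.
\end{assumption}
Our proof never uses $\tau$, and it uses only the boundedness of the density of $\rho$. The fourth assumption is the correction concerning the boundary.
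\begin{assumption}\label{a4}
At least one of the following holds.
\begin{itemize}
\item[(i)] $(d-1)\alpha\le2d$.
\item[(ii)] $\cX=\{x\in\Omega:\phi(x)\le0\}$, where $\phi$ is a maximum of finitely many convex functions in $\cH^\alpha(\Omega)$ and is negative somewhere.
\end{itemize}
\end{assumption}
Thus nothing is added when $\alpha\le2$ or $d=1$. For every $\alpha$, case (ii) covers cubes and all other polytopes. It also covers convex bodies with an $\cH^\alpha$ boundary: take a high power of the gauge, minus one.

We begin with the approximation of $\mu$ by a generator.

\begin{theorem}[Distribution approximation]\label{thm:generator}
Under Assumptions \ref{a1}--\ref{a4}, let $N$ be an integer with $\log N\asymp\log n$, and let $1\le\Gamma\le\exp(O(\log^2n))$. There is a map $g:\RR^d\to\Omega$ of cost $N^d$ such that
\begin{align}
W_1(g_\sharp\rho,\mu)&\lesssim N^{-(\alpha+1)},\label{eq:weak}\\
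|g_\sharp\rho(f)-\mu(f)|&\lesssim N^{-\alpha}\quad\text{for every $\Gamma$-Lipschitz }f:\Omega\to[-C,C].\label{eq:strong}
\end{align}
\end{theorem}

Now let $\epsilon=n^{-\beta/(2\beta+d)}$ and $\bar S=\epsilon^{-d/\beta}=n^{d/(2\beta+d)}$. The generators $\RR^d\to\RR^d$ and the discriminators $\RR^d\to\RR$ are taken from
\begin{equation}\label{eq:classes}
\begin{split}
\cG_\NN(S)&=\NN\big(B,\ \max\{B,C\},\ O(\log n),\ O(S),\ O(S\log n)\big),\\
\cF_\NN&=\NN\big(C,\ C,\ O(\log n),\ O(\bar S),\ O(\bar S\log n)\big),
\end{split}
\end{equation}
where each $O(\cdot)$ stands for a sufficiently large constant multiple. The classes in \cite{clzz} are $\cG_\NN(\epsilon^{-d/(\alpha+1)})$ and $\cF_\NN$.

\begin{theorem}[Statistical estimation]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4}, let $\beta\ge1$ and make either of the following choices:
\begin{itemize}
\item[(a)] $\cG=\cG_\NN(\epsilon^{-d/(\alpha+1)})$ and $\cF=\{f\in\cF_\NN: f\text{ is $\bar\gamma$-Lipschitz on }\Omega\}$, with $\bar\gamma$ a sufficiently large constant;
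\item[(b)] $\cG=\cG_\NN(\epsilon^{-d/\alpha})$ and $\cF=\cF_\NN$.
\end{itemize}
Then every measurable solution of \eqref{eq:gan} satisfies
\begin{equation}\label{eq:rate}
\EE\big[d_{\cH^\beta}(g^*_\sharp\rho,\mu)\big]\lesssim n^{-\frac{\beta}{2\beta+d}}\log^{3/2}n .
\end{equation}
\end{theorem}

We do not track the dependence of the constants on $d$. Since the exponent of the logarithm is $3/2$, the bound is eventually below $\epsilon\log^2n$ with prefactor one.

The density also has bounded $\cH^{\alpha'}$ norm for $\alpha'=\min\{\alpha,2d/(d-1)\}$, and Assumption \ref{a4} always holds for $\alpha'$. Part (b) therefore gives the following.

\begin{corollary}\label{cor:original}
Under Assumptions \ref{a1}--\ref{a3} alone, \eqref{eq:rate} holds with $\cG=\cG_\NN(\epsilon^{-d/\alpha'})$ and $\cF=\cF_\NN$.
\end{corollary}

\section{Necessity of the corrections}\label{sec:necessity}

The oracle inequality of \cite{clzz} bounds the excess of $d_{\cF_\NN}$ over a H\"older IPM by the error of approximating H\"older functions with networks. That error controls only the opposite difference, since $\cF_\NN$ contains steep functions that are far from the H\"older ball. The conclusion itself can fail, even on an interval.

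\begin{proposition}\label{prop:lip}
Let $d=\alpha=\beta=B=1$, $C=2$, $\cX=[-1,1]$, and let $\rho$ be uniform on $\cX$. Take $\cG=\cG_\NN(\epsilon^{-d/(\alpha+1)})$ and $\cF=\cF_\NN$. For every large $n$ there is $\mu$ satisfying Assumption \ref{a2} with $\tau=1/4$, such that every solution of \eqref{eq:gan} has
\[
\EE\big[d_{\cH^1}(g^*_\sharp\rho,\mu)\big]\gtrsim n^{-1/4}.
\]
\end{proposition}
Here \eqref{eq:claim} asserts the rate $n^{-1/3}$ up to logarithms, with constants that are uniform over such $\mu$.

The second difficulty is that smoothness of a transport map up to the boundary requires hypotheses on the boundary \cite{caffarelli}, and these are absent from Assumptions \ref{a1}--\ref{a3}. No other construction can avoid such hypotheses altogether.

\begin{proposition}\label{prop:boundary}
Let $d=2$, $\beta=1$, $\alpha>5$, $B=3$, $C=1$, and fix $\rho$. There are $\gamma<1/4$ and a convex body whose uniform distribution $\mu$ satisfies Assumptions \ref{a1} and \ref{a2} and, whatever the constants in \eqref{eq:classes},
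\[
\inf_{g\in\cG_\NN(\epsilon^{-d/(\alpha+1)})}W_1(g_\sharp\rho,\mu)\ge n^{-\gamma}\quad\text{for all large }n .
\]
\end{proposition}
Here \eqref{eq:claim} asserts the rate $n^{-1/4}$, so it fails for every choice of discriminators.

\section{Related work}\label{sec:related}

\noindent$\bullet$ \textbf{Distribution approximation using deep generative models}. The closest constructions are those of Bailey and Telgarsky \cite{bailey}, who use iterated tent maps to turn one uniform variable into several, and of Perekrestenko, Eberhard and B\"olcskei \cite{peb}, who extend this idea to histograms. Yang, Li and Wang \cite{yang} generate discrete distributions by piecewise linear maps of one variable. Our Lemma \ref{lem:noise} is a variant of the device of \cite{bailey}, with random frequencies to accommodate any bounded source density. Our selection of a cell is in the spirit of \cite{peb,yang}. Histograms on a grid cannot exploit smoothness beyond $\alpha=1$. What we add is the rejection step, which gives the exponent $\alpha+1$ for all $\alpha$ and handles curved supports.

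\noindent$\star$ {\it Borrowed tools}. Rejection sampling is due to von Neumann \cite{vonneumann}, and histogram envelopes are classical \cite{devroye}. It has been applied to trained GANs as a post-processing step \cite{azadi}, whereas here it runs inside the generator. The gain of a factor $h$ from matching cell masses is the one-scale case of the usual dyadic bound on $W_1$; see \cite{weedbach}. Lemma \ref{lem:approx} is Yarotsky's construction \cite{yarotsky}, with derivatives controlled as by G\"uhring, Kutyniok and Petersen \cite{gkp}. Trading large weights for depth, as in Lemma \ref{lem:weights}, is standard and also occurs in \cite{clzz}. The boundary perturbation in Proposition \ref{prop:boundary} follows the entropy lower bounds for convex sets \cite{dudley}.

\step{Statistical properties of GANs} Our error decomposition is the standard one; see Liang \cite{liang} and Huang et al.\ \cite{huang}. The latter obtain a faster rate for all compactly supported targets, from a generator with order $n$ parameters that memorizes the sample. This does not give the size in Theorem \ref{thm:main}(a), which is $o(n)$ whenever $\beta\le\alpha+1$. Chae \cite{chae} and St\'ephanovitch, Aamari and Levrard \cite{sal} analyze GANs under the assumption that $\mu$ is a smooth pushforward, and \cite{sal} reaches minimax rates with other architectures. Table \ref{tab} compares the approaches.

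\begin{table}[h]
\centering
\caption{How each analysis obtains a good generator.}\label{tab}
\smallskip
\begin{tabular}{l|l|l}
\hline
 & Generator & Source of its accuracy\\\hline
\cite{clzz} & Approximates a transport map & Caffarelli's regularity theory\\
\cite{huang} & Memorizes the sample & Order $n$ parameters\\
\cite{chae,sal} & Approximates a smooth map & The map is assumed to exist\\
This paper & Rejection sampler & Matching cell masses\\\hline
\end{tabular}
\end{table}

\section{Proof of statistical theory in Euclidean space}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:generator}}

An affine change of coordinates affects only constants, so let $\Omega=[0,1]^d$. Put $h=1/N$, split $\Omega$ into $N^d$ cells $Q$ of side $h$, and set $p_\mu=0$ outside $\cX$.

\step{Majorizing the density} There are a convex function $\phi$ on $\Omega$, with $\cX=\{\phi\le0\}$ and $\phi(x_0)<0$ for some $x_0$, and a map $\hat\phi$ of cost $N^d$ with $|\hat\phi-\phi|\lesssim h^\alpha$ on $\Omega$. In case (ii) of Assumption \ref{a4}, apply Lemma \ref{lem:approx} to each function in the maximum. In case (i), take the polytope $\Pi$ of Lemma \ref{lem:dudley} with $\delta=h^\alpha$, which has $O(N^d)$ facets. Let $1+\phi$ and $1+\hat\phi$ be the gauges of $\cX$ and $\Pi$ about an interior point $x_0$ of $\cX$. They differ by $O(h^\alpha)$ on $\Omega$, and the second is a maximum of $O(N^d)$ affine functions with bounded coefficients.

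Let $\hat p$ be the approximation of $p_\mu$ given by Lemma \ref{lem:approx}. Choose $e\asymp h^\alpha$ so that $|\hat p-p_\mu|\le e$ on $\cX$ and $|\hat\phi-\phi|\le e$ on $\Omega$. The function
\[
q=\min\Big\{\sigma(\hat p+e),\ \|p_\mu\|_\infty\clip\big(2-\hat\phi/e\big)\Big\}
\]
has cost $N^d$ and takes values in $[0,\|p_\mu\|_\infty]$. On $\cX$ it lies between $p_\mu$ and $p_\mu+2e$, and it vanishes where $\phi\ge3e$. By convexity, $\{\phi\le3e\}$ lies in the dilate of $\cX$ about $x_0$ by the factor $1+3e/|\phi(x_0)|$. Hence
\begin{equation}\label{eq:majorant}
q\ge p_\mu\qquad\text{and}\qquad\int_\Omega q=1+O(h^\alpha).
\end{equation}

\step{Matching cell masses} Let $c_Q=\mu(Q)/\int_Qq\in[0,1]$, with $c_Q=0$ if $\mu(Q)=0$. Let $\nu$ have density $c_Qq$ on each $Q$, so that $\nu(Q)=\mu(Q)$. The densities of $\nu$ and $\mu$ both lie below $q$ and integrate to one, so \eqref{eq:majorant} gives the first bound in
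\begin{equation}\label{eq:nu}
\|\nu-\mu\|_{L^1}\lesssim h^\alpha,\qquad W_1(\nu,\mu)\le\sqrt d\,h\,\|\nu-\mu\|_{L^1}\lesssim h^{\alpha+1}.
\end{equation}
For the second, subtract from a $1$-Lipschitz test function, on each cell, its value at a corner of that cell. This does not change its integral against $\nu-\mu$.

\step{Sampling by rejection} Put $H_Q=\max_Qq$ and $A=\sum_Qc_QH_Qh^d$. A \emph{trial} picks a cell $Q$ with probability $\pi_Q=c_QH_Qh^d/A$, draws $(x,t)$ uniformly from $Q\times[0,H_Q]$, and accepts $x$ if $t<q(x)$. The probability of accepting a point in $dx\subset Q$ is $c_Qq(x)\,dx/A$. So a trial succeeds with probability $1/A$, and the first accepted point in independent trials has law $\nu$. Moreover,
\[
0\le A-1=\sum_Qc_Q\int_Q(H_Q-q)\lesssim h^{\min\{\alpha,1\}}.
\]
Indeed, $q$ oscillates by $O(h^{\min\{\alpha,1\}})$ on each cell inside $\cX$, cells disjoint from $\cX$ have $c_Q=0$, and the cells meeting the boundary of the convex set $\cX$ have total volume $O(h)$. With the \emph{constant} $k=\lceil(\alpha+1)/\min\{\alpha,1\}\rceil$, the first $k$ trials therefore all fail with probability $O(h^{\alpha+1})$.

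\step{Implementing the sampler} A trial can be driven by a uniform point $(u_0,u)\in[0,1]\times[0,1]^d$. Split $[0,1]$ into intervals $I_Q$ of length $\pi_Q$. For $u_0\in I_Q$, let $v$ be the lowest corner of $Q$, and let $t$ run linearly from $0$ to $H_Q$ as $u_0$ crosses $I_Q$. Set $x=v+hu$.

Two operations are discontinuous. We modify them at the scale $\eta=h^{\lceil d+\alpha+1\rceil}$.
\begin{itemize}
\item Replace the bounded piecewise affine map $u_0\mapsto(v,t)$ by its linear interpolant on the grid $\eta\ZZ$. Only the $O(N^d)$ grid intervals containing an endpoint of some $I_Q$ are affected. So the interpolant has $O(N^d)$ pieces and slopes $O(1/\eta)$, and it errs with probability $O(N^d\eta)=O(h^{\alpha+1})$.
\item Replace the indicator of acceptance by $a=\clip((q(x)-t)/\eta)$. For an exact trial this errs only if $0<q(x)-t<\eta$, which has probability at most $\sum_{\pi_Q>0}\pi_Q\eta/H_Q\le\eta$.
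\end{itemize}
Run $k$ modified trials in parallel, with results $(x_i,a_i)$. Put $y_{k+1}=0$ and, coordinatewise,
\[
y_i=\sigma(x_i-1+a_i)+\sigma(y_{i+1}-a_i),\qquad i=k,\dots,1.
\]
When no modification errs, $y_i=x_i$ if $a_i=1$ and $y_i=y_{i+1}$ if $a_i=0$. Then $y_1$ is the first accepted point, if there is one. Thus $G=\clip(y_1)$ is a map of cost $N^d$ from $\RR^m$ to $\Omega$, where $m=k(d+1)$. If $\lambda$ denotes the uniform law on $[0,1]^m$, then
\begin{equation}\label{eq:G}
G_\sharp\lambda\text{ is within }O(h^{\alpha+1})\text{ of }\nu\text{ in total variation.}
\end{equation}

\step{Producing the uniform inputs} It remains to obtain $\lambda$ from $\rho$.

\begin{lemma}\label{lem:noise}
If $\exp(-O(\log^2n))\le\delta\le1$, there is a map $U$ of cost $N$ with $W_1(U_\sharp\rho,\lambda)\lesssim\delta$.
\end{lemma}
\begin{proof}
Let $K=\lceil\delta^{-2}\rceil$ and $T=K^{2m+1}$. For $\omega\in[0,T]^m$, set
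\[
U(z)=\big(\Lambda(\omega_1z_1),\dots,\Lambda(\omega_mz_1)\big).
\]
The map $t\mapsto\Lambda(Nt)$ has $2N$ pieces on $[0,1]$. Since $\Lambda(N\Lambda(t))=\Lambda(2Nt)$, its $j$-th iterate is $\Lambda((2N)^jt/2)$. This frequency exceeds $T$ for some $j=O(\log n)$, and scaling down the input gives any smaller frequency. So $U$ has cost $N$ on $\Omega$.

Let $f$ be $1$-Lipschitz on $[0,1]^m$ with $f(0)=0$. The periodic function $f(\Lambda(\cdot),\dots,\Lambda(\cdot))$ is $2$-Lipschitz and has mean $\lambda(f)$. Its Fej\'er mean of degree $K$ in each variable approximates it uniformly within $O(K^{-1/2})$, has the same mean, and has bounded coefficients. Writing $\chi(\xi)=\EE\exp(2\pi i\xi z_1)$, we get
\[
W_1(U_\sharp\rho,\lambda)\lesssim K^{-1/2}+\sum_{\ell\in\ZZ^m,\ 0<\|\ell\|_\infty\le K}|\chi(\ell\cdot\omega)|.
\]
Choose $\omega$ uniformly at random. Each $\ell\cdot\omega$ has density at most $1/T$. Also $\int|\chi|^2=O(1)$ by Plancherel's identity, because $z_1$ has a bounded density. Hence $\EE_\omega|\chi(\ell\cdot\omega)|^2\lesssim1/T$, and the sum has mean $O(K^mT^{-1/2})=O(K^{-1/2})$. Some $\omega$ attains this bound.
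\end{proof}

Take $\delta=h^{\alpha+1}/\big(\Gamma(1+\Lip G)\big)$ and $g=G\circ U$. Then $g$ has cost $N^d$ and $W_1(g_\sharp\rho,G_\sharp\lambda)\lesssim h^{\alpha+1}/\Gamma$. Together with \eqref{eq:nu} and \eqref{eq:G}, this proves \eqref{eq:weak} and \eqref{eq:strong}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Define
\[
\cE_1=\inf_{g\in\cG}d_\cF(g_\sharp\rho,\mu),\qquad
\cE_2=\sup_{\|f\|_{\cH^\beta(\Omega)}\le C}\ \inf_{\hat f\in\cF}\ \sup_\Omega|f-\hat f|,\qquad
\cE_3=d_\cF(\hat\mu_n,\mu).
\]
Replacing $\mu$ by $\hat\mu_n$ changes $d_\cF(\cdot,\mu)$ by at most $\cE_3$. The optimality of $g^*$ therefore gives
\begin{equation}\label{eq:oracle}
d_\cF(g^*_\sharp\rho,\mu)\le\cE_1+2\cE_3,\qquad\text{and so}\qquad d_{\cH^\beta}(g^*_\sharp\rho,\mu)\le\cE_1+2\cE_2+2\cE_3 .
\end{equation}

\step{Bounding generator approximation error $\cE_1$} In case (a), use \eqref{eq:weak} with $N=\lceil\epsilon^{-1/(\alpha+1)}\rceil$, together with $d_\cF\le\bar\gamma W_1$. In case (b), every discriminator is $\exp(O(\log^2n))$-Lipschitz, so \eqref{eq:strong} applies with $N=\lceil\epsilon^{-1/\alpha}\rceil$. In both cases $g\in\cG$ by Lemma \ref{lem:weights}, and $\cE_1\lesssim\epsilon$.

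\step{Bounding discriminator approximation error $\cE_2$} Apply Lemma \ref{lem:approx} with $D=\Omega$, $s=\beta$ and $N=\lceil\epsilon^{-1/\beta}\rceil$, and truncate the result to $[-C,C]$. Truncation increases neither the error nor the Lipschitz constant. By Lemma \ref{lem:weights} the resulting function lies in $\cF$, so $\cE_2\lesssim\epsilon$.

\step{Bounding statistical error $\cE_3$} A net at a single scale suffices.

\begin{lemma}\label{lem:net}
If $\kappa=O(1)$, $L=O(\log n)$ and $p\le n^{O(1)}$, then every subset of $\NN(R,\kappa,L,p,J)$ contains an $n^{-2}$-net, for the supremum norm on $\Omega$, with $\exp(O(J\log^2n))$ elements.
\end{lemma}
\begin{proof}
Each layer magnifies values and perturbations by a factor $n^{O(1)}$. So the output on $\Omega$ is $\exp(O(\log^2n))$-Lipschitz in the parameters, and it suffices to round them to a grid of mesh $\exp(-O(\log^2n))$. Each of the $J$ nonzero parameters then has $n^{O(1)}$ possible positions and $\exp(O(\log^2n))$ possible values. Keep one member of the subset for each rounded network that occurs.
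\end{proof}

By Hoeffding's inequality, the maximum of $\hat\mu_n(f)-\mu(f)$ over $M$ functions bounded by $C$ has mean at most $C\sqrt{2\log M/n}$. Apply this to a net of $\cF$. Since $\bar S/n=\epsilon^2$,
\begin{equation}\label{eq:stat}
\EE[\cE_3]\lesssim n^{-2}+\sqrt{\bar S\log^3n/n}\lesssim\epsilon\log^{3/2}n .
\end{equation}
Inserting the three bounds in \eqref{eq:oracle} proves \eqref{eq:rate}.\qed

\section{Proof of the counterexamples}\label{sec:counterproof}

\subsection{Proof of Proposition \ref{prop:lip}}

We add sparse bumps to $\rho$, too many for a generator to locate. Steep discriminators make the loss behave like an $L^1$ distance, under which the best generator ignores the bumps.

Here $\epsilon=n^{-1/3}$ and $\cG=\cG_\NN(n^{1/6})$. Let $K=\lceil n^{1/4}\rceil$. Split $[-1,1]$ into $2K$ equal cells with centers $x_{\pm j}=\pm(j-\frac12)/K$, $1\le j\le K$. Let $\psi_j$ be the piecewise linear partition of unity on $\RR$ in which $\psi_j=1$ on the middle half of cell $j$, with linear transitions between consecutive middle halves. For $s_1,\dots,s_K\in\{0,1\}$, set $s_{-j}=-s_j$ and
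\[
p_\mu(x)=\tfrac12+\sum_js_j\,\sigma\big(\tfrac1{4K}-|x-x_j|\big).
\]
This density satisfies Assumption \ref{a2} with $\tau=1/4$. Each bump has area $b=1/(16K^2)$. For $g\in\cG$, define $y(g)\in\RR^{2K}$ by $y_j(g)=(g_\sharp\rho-\rho)(\psi_j)/b$. The corresponding vector for $\mu$ is $s$.

\step{Choosing the bumps} Let $s_1,\dots,s_K$ be independent, each equal to $1$ with probability $1/4$. For fixed $y$, the quantity $|y_j-s_j|-|s_j|$ equals $|y_j|$ if $s_j=0$ and is at least $-|y_j|$ otherwise. So $\|y-s\|_1-\|s\|_1$ has mean at least $\|y\|_1/2$. It is a sum of $K$ independent terms, each with range at most $4$. By Hoeffding's inequality, it falls $K/100$ below its mean with probability at most $e^{-cK}$, for a constant $c>0$.

The net of $\cG$ in Lemma \ref{lem:net} has $e^{o(K)}$ elements, and passing to it moves $y(g)$ by $O(K^4n^{-2})=o(1)$ in $\ell_1$. In addition, $\sum_jx_js_j$ has mean $K/4$ and variance $O(K)$. We can therefore fix $s$ such that
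\begin{equation}\label{eq:s}
\sum_jx_js_j\ge\frac K5,\qquad \|y(g)-s\|_1-\|s\|_1\ge\frac{\|y(g)\|_1}2-\frac K{50}\quad\text{for all }g\in\cG .
\end{equation}

\step{Locating the minimizer} Every function $f=2\sum_j\pm\psi_j$ belongs to $\cF_\NN$. To see this, compute $\sigma(\pm f/(8K))$, make $8K$ copies of each, and take their signed sum. This uses four layers and $O(K)=o(\bar S)$ parameters bounded by one. Consequently $d_\cF(g_\sharp\rho,\mu)\ge2b\|y(g)-s\|_1$ for every $g\in\cG$.

The identity truncated to $[-1,1]$ lies in $\cG$, so $\cE_1\le d_\cF(\rho,\mu)\le2b\|s\|_1$. Now \eqref{eq:oracle} gives $\|y(g^*)-s\|_1-\|s\|_1\le\cE_3/b$. By \eqref{eq:stat}, $\EE[\cE_3]/b\lesssim K^2n^{-1/3}\log^{3/2}n=o(K)$. Hence \eqref{eq:s} yields $\EE\|y(g^*)\|_1\le K/25+o(K)$.

Finally, $\frac12\sum_jx_j\psi_j$ has $\cH^1$ norm at most $2$. Testing against it gives
\[
\EE\big[d_{\cH^1}(g^*_\sharp\rho,\mu)\big]\ge\frac b2\Big(\frac K5-\EE\|y(g^*)\|_1\Big)\gtrsim bK\asymp n^{-1/4},
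\]
as claimed.\qed

\subsection{Proof of Proposition \ref{prop:boundary}}

Fix a smooth $\psi\ne0$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi''|\le1$. For independent uniform signs $s_{kj}$, put
\[
f_s(x)=2-x^2+\sum_{k\ge1}k^{-2}4^{-k}\sum_{j=0}^{2^k-1}s_{kj}\,\psi(2^kx-j).
\]
On $[0,1]$ we have $0<f_s<3$ and $f_s''\le-2+\pi^2/6<0$. So $\{0\le x\le1,\ 0\le y\le f_s(x)\}$ is a convex body of area $5/3$. Its uniform distribution $\mu_s$ satisfies Assumptions \ref{a1} and \ref{a2} for every $\alpha$.

Suppose $s$ and $s'$ differ in $r$ signs, all at level $k$. The distance $W_1(\mu_s,\mu_{s'})$ is at least that between the first marginals, which is the $L^1$ distance between their distribution functions. This equals $c\,r\,k^{-2}16^{-k}$, where $c>0$ depends only on $\psi$.

Put $\delta_k=c\,k^{-2}8^{-k-1}$. Fix a distribution $\nu$ and condition on all levels other than $k$. Any two sign vectors with $W_1(\nu,\mu_s)\le\delta_k$ differ in at most $2^k/4$ places, so they all lie in one Hamming ball of that radius. By Hoeffding's inequality,
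\[
\mathbb P\big(W_1(\nu,\mu_s)\le\delta_k\big)\le\exp(-2^k/8).
\]
Choose $\theta$ with $1/(2\alpha+2)<\theta<1/12$, and $k$ with $2^k\asymp n^\theta$. The generator class is $\cG_\NN(n^{1/(2\alpha+2)})$, so its net from Lemma \ref{lem:net} has $\exp(o(2^k))$ elements. A union bound and the Borel--Cantelli lemma show that, almost surely, for all large $n$,
\[
\inf_gW_1(g_\sharp\rho,\mu_s)\ge\delta_k-O(n^{-2})\gtrsim n^{-3\theta}/\log^2n .
\]
Almost surely this holds for all integer values of the constants in \eqref{eq:classes} at once. Fix such an $s$ and any $\gamma\in(3\theta,1/4)$.\qed

\section{Conclusion and discussion}\label{sec:discuss}

The generator size $\epsilon^{-d/(\alpha+1)}$ does not depend on the existence of a smooth transport map. It follows from approximating the density, matching cell masses, and running a bounded number of rejection trials. Some questions are not settled here.

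\lead{Rough supports}. For $d=2$ and $\beta=1$, Theorem \ref{thm:main}(a) holds on every convex body when $\alpha\le4$, and its conclusion fails on some convex body when $\alpha>5$. We have not determined the threshold.

\lead{Unconstrained discriminators}. Proposition \ref{prop:lip} uses a discriminator much larger than the generator. It does not exclude that the Lipschitz constraint is unnecessary when $\beta$ is large compared with $\alpha$.

\lead{Low-dimensional data}. We have treated only the Euclidean theorem of \cite{clzz}, and make no claim about their results for subspaces and mixtures.

\appendix

\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

We may assume that $S$ is an integer. Let the network have $L_0$ layers and parameters bounded by $M$, where $1\le M\le n^{O(1)}$. Put $\theta=\min\{\kappa,1\}/M$. Replacing $(W_i,b_i)$ by $(\theta W_i,\theta^ib_i)$ bounds all parameters by $\kappa$ and multiplies the output by $\theta^{L_0}$.

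To restore the scale, split each output into its positive and negative parts. Copying a nonnegative number into $S$ neurons and adding them up, with all weights equal to $w>0$, multiplies it by $Sw^2$. Do this $r$ times to each part, and recombine the parts with weights $\pm w$. The total factor is $w(Sw^2)^r$. At $w=\kappa$ it exceeds $\theta^{-L_0}=n^{O(\log n)}$ for some $r=O(\log n)$, because $\log S\asymp\log n$. By continuity, some $w\in(0,\kappa]$ makes it equal to $\theta^{-L_0}$. We have added $O(\log n)$ layers with $O(S)$ parameters each.\qed

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

Rescale so that $\Omega=[0,1]^d$, and let $h=1/N$. The functions
\[
\xi_v(x)=\prod_{j=1}^d\sigma\big(1-N|x_j-v_j|\big),\qquad v\in h\ZZ^d\cap\Omega,
\]
sum to one on $\Omega$, and at most $2^d$ of them are nonzero at any point. If the support of $\xi_v$ meets the interior of $D$, let $P_v$ be the Taylor polynomial of $f$ of degree $\lfloor s\rfloor$ at a common point. Otherwise let $P_v=0$. Then $\tilde f=\sum_v\xi_vP_v$ satisfies $|\tilde f-f|\lesssim h^s$ on $D$. Since $\sum_v\nabla\xi_v=0$, almost everywhere on $D$ we have
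\[
\nabla\tilde f=\sum_v\xi_v\nabla P_v+\sum_v(P_v-f)\nabla\xi_v=O(1+h^{s-1}).
\]
It therefore suffices to approximate $\tilde f$ on $\Omega$ within $O(h^s)$ in the norm $\|\cdot\|_*=\sup|\cdot|+\Lip(\cdot)$.

On $[0,1]$, the function $t-\sum_{j=1}^r4^{-j}\Lambda^{\circ j}(t)$ is the linear interpolant of $t^2$ on the grid $2^{-r}\ZZ$, because the $j$-th halving of the mesh lowers the interpolant by $4^{-j}$ at each new node. So it is within $O(2^{-r})$ of $t^2$ in $\|\cdot\|_*$, and it has cost $1$ for $r=O(\log n)$. The identity
\[
ab=4\big(|a+b|/4\big)^2-4\big(|a-b|/4\big)^2
\]
gives the same cost and accuracy for multiplication on $[-2,2]^2$. A bounded number of compositions then gives them for any monomial of bounded degree on a unit cube.

Now $\tilde f$ is a combination, with bounded coefficients, of $O(N^d)$ such monomials in the coordinates $x_j$ and the functions $\sigma(1-N|x_j-v_j|)$. These arguments take values in $[0,1]$, have cost $1$, and are $N$-Lipschitz. Replacing every monomial by its network gives $\hat f$ of cost $N^d$ with $\|\hat f-\tilde f\|_*\lesssim N^{d+1}2^{-r}$. Take $r=\lceil(d+1+s)\log_2N\rceil$.\qed

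\end{document}
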